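# A Polynomial Hirsch Bound up to a Feasibility Tolerance, and the Optimal Bases Approach to Linear and Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

In a degenerate problem, many optimal bases may be needed to cover one interval on which the optimal partition is constant. The best general bound on their number is quasi-polynomial, as it is for the diameter of a polyhedron. In this paper we show that both bounds become polynomial when basic solutions may be slightly infeasible.

Let $0<\varepsilon\le 1$. Any two feasible bases of a system with $m$ equations, with basic solutions $u$ and $v$, are joined by $O(m^{23}\varepsilon^{-12})$ pivots through bases whose basic solutions satisfy $x\ge-\varepsilon(u+v)$. Moreover, in a linear or convex quadratic program with $n$ variables, a bounded interval of constant optimal partition is covered by $O(n^5\varepsilon^{-2})$ bases that are primal and dual feasible up to $\varepsilon$, relative to solutions at the endpoints. The data are arbitrary and are not perturbed. The results assert existence, and they do not settle the case $\varepsilon=0$.

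**Key words:** Sensitivity Analysis, Parametric Programming, Degeneracy, Hirsch Conjecture

---

## 1 Introduction

In this paper we study how many bases are needed to describe a linear programming (LP) or convex quadratic programming (QP) problem. We write the LP problem and its dual as

$$(P)\quad \min\{c^Tx : Ax=b,\ x\ge0\},\qquad\qquad (D)\quad \max\{b^Ty : A^Ty+s=c,\ s\ge0\},$$

where $A$ is a real $m\times n$ matrix of rank $m$. A *basis* is a set $J$ of $m$ indices for which $A_J$ is nonsingular. Its *basic solution* $x^J(b)$ is the solution of $Ax=b$ with support in $J$. A *pivot* passes from one basis to another by exchanging one index.

Berkelaar, Roos and Terlaky [4] show that when $b$ moves along a line, the linearity intervals of the optimal value function are the intervals on which the optimal partition is constant. They also show that five commercial packages report five different sets of ranges for one small transportation problem, because each package reports the range of a single optimal basis. This raises the question whether bases are inadequate in principle, or whether a few well chosen bases always make up the correct range.

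The number of bases needed is not bounded by any constant (Nemesch et al. [18]). For an upper bound, one treats the parameter as a variable and follows a path of edges from one end of the interval to the other. The question thus leads to the diameter of polyhedra. Hirsch's linear bound on the diameter is false, even for polytopes (Santos [19]), and the *polynomial Hirsch conjecture* asserts a polynomial bound. The best general bound known to us is $m^{O(\log m)}$ (Kalai and Kleitman [11], Todd [22]). The paths of the parametric simplex method cannot give a polynomial bound, since they may all be exponentially long (Black and Xue [5]).

Polynomial bounds are known in three situations.

- The data satisfy a numerical condition, for instance on subdeterminants, on the width of the normal cones, or on the positive entries of basic solutions [6, 7, 13].
- The problem is perturbed at random [12, 20]. The closest result to ours is that of Bach et al. [2], who perturb the bounds within the feasibility tolerance of a solver. The bases on such a path are feasible for the perturbed problem, but their basic solutions in the original problem are not controlled (see Example 2).
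- The path need not consist of feasible bases. It may pass through bases of uncontrolled infeasibility (Fukuda and Terlaky [8]), or through feasible points that are not basic (Natura [17]).

We keep the original data and genuine basic solutions, impose no numerical condition, and allow a small violation of $x\ge0$. Let $0<\varepsilon\le1$. Our main result, Theorem 11, states that two feasible bases with basic solutions $u$ and $v$ are joined by $O(m^{23}\varepsilon^{-12})$ pivots, along which every basic solution satisfies

$$x\ge-\varepsilon\,(u+v). \tag{1}$$

Condition (1) is invariant under scaling of the variables. The bound is polynomial whenever $1/\varepsilon$ is polynomial in $m$. The same statement with a polynomial bound independent of $\varepsilon$ would be the polynomial Hirsch conjecture, which we do not prove.

Now consider the QP problem

$$(QP)\quad \min\{c^Tx+\tfrac12x^TQx : Ax=b,\ x\ge0\},$$

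with $Q$ symmetric and positive semidefinite. Here $(x,y,s)$ is optimal if and only if

$$Ax=b,\qquad A^Ty+s-Qx=c,\qquad x,s\ge0,\qquad x^Ts=0. \tag{2}$$

The *optimal partition* $(B,N,T)$ consists of the indices $i$ with $x_i>0$ in some optimal solution, those with $s_i>0$ in some optimal solution, and the remaining ones. Theorem 6 states that a bounded interval of constant optimal partition is covered by $O(n^5\varepsilon^{-2})$ bases, up to a tolerance of the form (1) on $x$ and on $s$. This answers the question above, up to a tolerance, for both LP and QP.

The proofs use four known ideas: random costs that isolate an optimal solution (Mulmuley et al. [16]), the parametric objective of Gass and Saaty [9], volume sampling (Avron and Boutsidis [1], Lyons [14]), and a ratio test that ignores small pivot elements (Harris [10]). The new point is the way they are combined. A random cost selects polynomially many exactly feasible points. Volume sampling, weighted by these points, then produces bases of the original system that stay close to them.

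The paper is organized as follows. Section 2 gives two examples. Section 3 constructs bases whose basic solutions are small in a weighted norm. Section 4 treats parametric LP and QP. Section 5 proves the bound on pivot sequences, and Section 6 summarizes the results.

Throughout, $\|\cdot\|$ is the maximum norm, $|x|$ is taken componentwise, $e$ is the all-one vector and $e_i$ is the $i$-th unit vector.

## 2 Bases and Tolerances - Two Examples

The first example shows the effect of a tolerance on the number of bases.

**Example 1** Let $t_j=j/r$ for $j=0,\dots,r$. Take $c=0$ and the constraints

$$x_j-x_0=t_j^2-2t_j\lambda\quad(1\le j\le r),\qquad x\ge0.$$

There is a positive solution for every $\lambda$, so the optimal partition is constant. Each basis omits one index $k$, and its basic solution is

$$x_j=(\lambda-t_j)^2-(\lambda-t_k)^2.$$

This is feasible only if $t_k$ is a grid point nearest to $\lambda$. Hence all $r+1$ bases are needed to cover $[0,1]$.

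The vectors $x^0=(t_j^2)_j$ and $x^1=((1-t_j)^2)_j$ are feasible for $\lambda=0$ and $\lambda=1$, and $\frac12e\le x^0+x^1\le e$. So the basis omitting $k$ satisfies $x\ge-\varepsilon(x^0+x^1)$ whenever $|\lambda-t_k|\le\sqrt{\varepsilon/2}$. At a grid point it does so only if $|\lambda-t_k|\le\sqrt\varepsilon$. For $r\ge\varepsilon^{-1/2}$, the number of bases needed is therefore of order $\varepsilon^{-1/2}$. ◇

The second example shows that a tolerance on basic solutions differs from a perturbation of the bounds.

**Example 2** For small $t>0$ consider

$$x_1+x_2=1,\qquad x_4-x_3-tx_1=t,\qquad x\ge0.$$

Relax the bound on $x_3$ to $x_3\ge-\frac32t$. The basis $\{1,2\}$ is feasible for the relaxed problem, with $x_1=x_2=\frac12$. Its basic solution in the original problem is $(-1,2,0,0)$, however small $t$ is. ◇

## 3 Basic Solutions of Small Weighted Norm

In this section signs play no role. For a weight vector $\omega\ge0$ we define

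$$\|x\|_\omega=\Big(\sum_i (x_i/\omega_i)^2\Big)^{1/2},$$

where $0/0=0$, and $\|x\|_\omega=\infty$ if $x_i\ne0=\omega_i$ for some $i$. Note that $\|x\|_\omega\le\rho$ implies $|x|\le\rho\,\omega$.

### 3.1 One basis for two right-hand sides

Let $S$ be an index set such that $A_S$ has rank $m$. The *volume sample* $J_S$ of $A_S$ is the random basis that equals $J\subseteq S$ with probability $\det(A_J)^2/\det(A_SA_S^T)$. These probabilities sum to one by the Cauchy–Binet formula. The next estimate is known (cf. [1]), and we include its proof.

**Lemma 1** If $Ax=b$ and the support of $x$ lies in $S$, then

$$\mathbb E\,\|x^{J_S}(b)\|_2^2\le(|S|-m+1)\,\|x\|_2^2 .$$

**Proof:** By Cramer's rule,

$$\det(A_J)^2\|x^J(b)\|_2^2=\sum_{i\in J}\det[A_{J\setminus\{i\}},b]^2 .$$

A set $I\subseteq S$ of size $m-1$ lies in at most $|S|-m+1$ bases $J\subseteq S$. With $G=A_SA_S^T$, the Cauchy–Binet formula gives

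$$\sum_{I\subseteq S,\ |I|=m-1}\det[A_I,b]^2=\det(G+bb^T)-\det G=\det G\cdot b^TG^{-1}b .$$

Finally, $b^TG^{-1}b$ is the least value of $\|x\|_2^2$ over the solutions with support in $S$. □

**Lemma 2** Let $Ap=b$, $Ap'=b'$ and $p,p'\ge0$, and put $\omega=p+p'$. Then there is a basis $J$ with

$$\|x^J(b)\|_\omega^2+\|x^J(b')\|_\omega^2\le(n-m+1)\,n .$$

**Proof:** For $t>0$ put $\omega(t)=\omega+te$. Then $\|p\|_{\omega(t)}^2+\|p'\|_{\omega(t)}^2\le n$. Scale the variables so that $\omega(t)$ becomes $e$, and apply Lemma 1 to $b$ and $b'$, with $S$ the full index set. This gives a basis that satisfies the inequality for $\omega(t)$. There are finitely many bases, so one of them does so along a sequence $t\downarrow0$. The result follows by taking the limit. □

### 3.2 Pivoting between two bases

We need the following result. It is the stochastic domination theorem of Lyons [14, Theorem 6.2], stated as a coupling by means of Strassen's theorem [21].

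**Theorem 3** Let $M$ and $M'$ have full row rank and the same number of columns. If the row space of $M'$ is contained in that of $M$, then their volume samples can be coupled so that the sample of $M'$ is always a subset of the sample of $M$.

**Lemma 4** Let $I$ and $K$ be bases with $\|x^I(b)\|_\omega\le\rho$ and $\|x^K(b)\|_\omega\le\rho$. Then $I$ and $K$ are joined by at most $2m$ pivots, through bases $J$ with $\|x^J(b)\|_\omega\le(m+1)\rho$.

**Proof:** As in Lemma 2, by scaling and a limit argument we may assume that $\omega=e$.

Let $A_S$ have rank $m$ and let $S'=S\cup\{j\}$ with $j\notin S$. We first couple $J_S$ and $J_{S'}$ so that they are equal or differ by one pivot. Conditioned on $j\notin J_{S'}$, the sample $J_{S'}$ has the distribution of $J_S$, and we take the two samples equal.

Now condition on $j\in J_{S'}$, if this has positive probability. Let the rows of $Y$ form a basis of the orthogonal complement of the column $A_j$. For $|H|=m-1$, the determinant $\det(A_{H\cup\{j\}})$ is, up to sign, a fixed nonzero multiple of $\det(YA_H)$. So $J_{S'}\setminus\{j\}$ is the volume sample of $YA_S$. By Theorem 3 it can be coupled with $J_S$ so as to be a subset of $J_S$. This gives the required coupling.

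Put $r=|K\setminus I|\le m$. Form sets $S_0=I,\dots,S_r=I\cup K,\dots,S_{2r}=K$ by first adding the indices of $K\setminus I$ one at a time, and then deleting those of $I\setminus K$. Joining the couplings gives a random sequence $J_{S_0},\dots,J_{S_{2r}}$ from $I$ to $K$, in which consecutive bases are equal or differ by one pivot. Every $S_k$ contains $I$ or $K$, so Lemma 1 yields

$$\mathbb E\sum_{k=0}^{2r}\|x^{J_{S_k}}(b)\|_2^2\le\rho^2\sum_{k=0}^{2r}(|S_k|-m+1)=(r+1)^2\rho^2 .$$

Some outcome does not exceed the expectation, and this outcome is the required sequence. □

To turn these estimates into estimates of infeasibility, we associate with $p,p'\ge0$ the symmetric convex set

$$\mathcal D(p,p')=\{\Delta : A\Delta=0,\ |\Delta|\le p+p'\}.$$

We use the following two observations. With $q=\frac12(p+p')$ and $\omega=p+p'$,

$$\Delta\in\mathcal D(p,p')\quad\Longrightarrow\quad q\pm\tfrac12\Delta\ge0, \tag{3}$$

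$$Ax=Ap,\ \ |x|\le\rho\,\omega\quad\Longrightarrow\quad x-p\in(\rho+1)\,\mathcal D(p,p'). \tag{4}$$

## 4 Parametric Linear and Quadratic Programming

In this section we first cover a segment of right-hand sides by nearly feasible bases. We then apply the result to the primal and dual optimal sets.

### 4.1 Covering a segment of right-hand sides

**Theorem 5** Let $x^0,x^1\ge0$, let $b(\lambda)=A((1-\lambda)x^0+\lambda x^1)$, and let $0<\varepsilon\le1$. There is a family of at most $800\,n^5\varepsilon^{-2}$ bases such that, for every $\lambda\in[0,1]$, some basis $J$ in the family satisfies

$$x^J(b(\lambda))\ge-\varepsilon\,(x^0+x^1).$$

**Proof:** It suffices to prove the theorem with $x^0+x^1+te$ in place of $x^0+x^1$, for every $t>0$, since one of the finitely many families then works along a sequence $t\downarrow0$. After scaling we may therefore assume that $x^0,x^1\le e$, and we must obtain $x^J(b(\lambda))\ge-\varepsilon e$. Put

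$$\tau=\frac{\varepsilon}{14n^3},\qquad\gamma=n^2\tau^2 .$$

For $g\in[\frac12,\frac52]^n$ define

$$h(\lambda,g)=\min\{g^Tx : Ax=b(\lambda),\ x\ge0\}.$$

There is a feasible solution in $[0,1]^n$, so every optimal solution has entries at most $5n$. Let $g$ be uniformly distributed on $[1,2]^n$ and put $H(\lambda)=\mathbb E\,h(\lambda,g)$. The function $H$ is continuous and convex, with values in $[0,2n]$. It is monotone on either side of a minimizer. Hence $[0,1]$ can be divided into at most

$$4n/\gamma+2\le800\,n^5\varepsilon^{-2}$$

intervals, on each of which $H$ varies by at most $\gamma$. We find one basis for each of them.

Let $[\alpha,\beta]$ be such an interval, with midpoint $\bar\lambda$. Define

$$\begin{aligned}
G(g)&=h(\alpha,g)+h(\beta,g)-2h(\bar\lambda,g),\\
G_i(g)&=2h(\bar\lambda,g)-h(\bar\lambda,g+\tau e_i)-h(\bar\lambda,g-\tau e_i).
\end{aligned}$$

These quantities are nonnegative, because $h$ is convex in $\lambda$ and concave in $g$. Moreover $\mathbb E\,G\le2\gamma$. As a function of $g_i$ alone, $h(\bar\lambda,g)$ is a function $\varphi$ with slopes in $[0,5n]$. So

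$$\int_1^2G_i\,dg_i=\int_1^{1+\tau}\big(\varphi(t)-\varphi(t-\tau)\big)\,dt-\int_2^{2+\tau}\big(\varphi(t)-\varphi(t-\tau)\big)\,dt\le5n\tau^2 .$$

We can therefore fix $g\in[1,2]^n$ with $G(g)+\sum_iG_i(g)\le7n^2\tau^2$.

Let $p$ and $p'$ be optimal for this $g$ at $\alpha$ and $\beta$, and put $q=\frac12(p+p')$. Let $\Delta\in\mathcal D(p,p')$. By (3), both points $q\pm\frac12\Delta$ are feasible at $\bar\lambda$. Hence

$$\begin{aligned}
h(\bar\lambda,g+\tau e_i)+h(\bar\lambda,g-\tau e_i)&\le(g+\tau e_i)^T(q-\tfrac12\Delta)+(g-\tau e_i)^T(q+\tfrac12\Delta)\\
&=h(\alpha,g)+h(\beta,g)-\tau\Delta_i .
\end{aligned}$$

This says that $\tau\Delta_i\le G(g)+G_i(g)$. By symmetry, $\|\Delta\|\le7n^2\tau$ for all $\Delta\in\mathcal D(p,p')$.

Lemma 2 gives a basis $J$ such that $|x^J(b(\alpha))|$ and $|x^J(b(\beta))|$ are at most $n(p+p')$. By (4), these basic solutions lie within distance $(n+1)\cdot7n^2\tau\le\varepsilon$ of $p$ and $p'$ respectively. Thus $x^J(b(\lambda))\ge-\varepsilon e$ at $\alpha$ and at $\beta$. Since $x^J(b(\lambda))$ is affine in $\lambda$, the same holds on $[\alpha,\beta]$. □

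### 4.2 Bases on an interval of constant optimal partition

Let $b$ and $c$ in $(QP)$ be affine functions of $\lambda$, and denote the optimal value by $f(\lambda)$. A *complementary basis* is an index set $J$ for which the two linear equations in (2), together with $s_J=0$ and $x_i=0$ for $i\notin J$, determine $(x,y,s)$ uniquely. For $Q=0$ this is an ordinary basis.

Suppose that the optimal partition equals $(B,N,T)$ on a bounded interval $(\lambda_1,\lambda_2)$. Consider the solutions $(\lambda,x,y,s)$ of (2) in which $x$ has its support in $B$ and $s$ has its support in $N$. They form a polyhedron, whose projection onto the $\lambda$-axis is closed. So there are such solutions at $\lambda_1$ and $\lambda_2$. We fix any two of them, $(x^1,y^1,s^1)$ and $(x^2,y^2,s^2)$.

The last step of the next proof, the completion of a primal and a dual solution to a basis, is the familiar one from basis identification [3, 15].

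**Theorem 6** In this situation, let $0<\varepsilon\le1$. There is a family of at most $1600\,n^5\varepsilon^{-2}$ complementary bases such that, for every $\lambda\in[\lambda_1,\lambda_2]$, one of them has a basic solution with objective value $f(\lambda)$ and

$$x\ge-\varepsilon\,(x^1+x^2),\qquad s\ge-\varepsilon\,(s^1+s^2).$$

**Proof:** Let $(x(\lambda),y(\lambda),s(\lambda))$ be the affine interpolation of the two solutions. It satisfies (2) on $[\lambda_1,\lambda_2]$. Let the rows of $Z$ span the null space of $A$. Consider the two systems

$$A_Bx_B=b(\lambda),\qquad Q_{\cdot B}\,x_B=Qx(\lambda),\qquad x_B\ge0, \tag{5}$$

$$Z_Ns_N=Z\big(c(\lambda)+Qx(\lambda)\big),\qquad s_N\ge0. \tag{6}$$

They are solved by $x_B(\lambda)$ and $s_N(\lambda)$. Delete dependent rows and apply Theorem 5 to each system. (A system of rank zero is covered by the empty basis.) Each basis satisfies its tolerance on a closed interval. Hence $[\lambda_1,\lambda_2]$ is the union of at most $1600\,n^5\varepsilon^{-2}$ intervals, on each of which one basis $B'\subseteq B$ of (5) and one basis $N'\subseteq N$ of (6) satisfy the tolerances.

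Fix such an interval, and let $x$ and $s$ be the two basic solutions, extended by zeros. Then $Ax=b(\lambda)$ and $Qx=Qx(\lambda)$. By (6), there is a vector $y$ with $A^Ty+s-Qx=c(\lambda)$.

The columns of $Z_{N'}$ are independent, so no nonzero vector in the row space of $A$ has its support in $N'$. Therefore the columns of $A$ outside $N'$ have rank $m$. Starting from $B'$, add indices outside $N'$, each of which raises the rank, until a set $J$ with $\operatorname{rank}A_J=m$ is obtained. The columns of $\binom AQ$ indexed by $B'$ are independent, and hence so are those indexed by $J$.

We show that $J$ is a complementary basis. Let $\xi$ have its support in $J$, with $A\xi=0$ and $(A^T\eta-Q\xi)_J=0$. Then $\xi^TQ\xi=0$, so $Q\xi=0$. It follows that $\xi=0$, and then $\eta=0$. Since $B'\subseteq J$ and $J\cap N'=\emptyset$, the basic solution of $J$ is $(x,y,s)$.

Finally, $Qx=Qx(\lambda)$ gives $x^TQx=x(\lambda)^TQx(\lambda)$. Together with $s(\lambda)^Tx=0$ this yields

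$$c(\lambda)^Tx=b(\lambda)^Ty(\lambda)-x(\lambda)^TQx(\lambda)=c(\lambda)^Tx(\lambda).$$

So the objective value of $x$ is $f(\lambda)$. □

In LP with a varying right-hand side, no dual tolerance is needed.

**Corollary 7** Let $Q=0$ and let $c$ be constant. Then at most $800\,n^5\varepsilon^{-2}$ bases suffice in Theorem 6, and they can be chosen exactly dual feasible. In particular, some dual feasible basis satisfies $x\ge-\varepsilon(x^1+x^2)$ on a subinterval of length at least $\varepsilon^2(\lambda_2-\lambda_1)/(800\,n^5)$.

**Proof:** Take a vertex $(y,s)$ of the dual optimal set at a point of $(\lambda_1,\lambda_2)$. It is dual feasible for all $\lambda$, and $s_B=0$. The columns of $A$ outside the support $N'$ of $s$ have rank $m$. Use this set $N'$ on every interval in the proof of Theorem 6. □

## 5 Pivot Sequences between Feasible Bases

In this section $b$ is fixed and $\mathcal P=\{x: Ax=b,\ x\ge0\}$. We call a basis *$\varepsilon$-feasible* if its basic solution is at least $-\varepsilon e$.

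The proof has three steps. We first show how to pivot between two lines that pass close to a feasible point. We then join two vertices $p,p'$ for which $\mathcal D(p,p')$ is long in at most one direction. Finally, we show that two given vertices are connected by a short chain of such pairs.

### 5.1 From lines to bases

A *line* is a set $L$ of $m+1$ indices with $\operatorname{rank}A_L=m$. The solutions of $Ax=b$ with support in $L$ form a straight line, whose direction $d$ we normalize by $\|d\|=1$. If $d_k\ne0$, then $L\setminus\{k\}$ is a basis, and its basic solution is the point of the line with $x_k=0$. Two distinct bases contained in $L$ differ by one pivot.

Two lines are *adjacent* if they have exactly $m$ indices in common. A line is *$\delta$-close* to $p$ if it has a point $y$ with $\|y-p\|\le\delta$.

**Lemma 8** Let $R\ge1$, $0<\varepsilon\le1$ and $\delta=\varepsilon^3/(1000R^2)$. Let $p\in\mathcal P$ with $\|p\|\le R$, and let $L$ and $L'$ be adjacent lines that are $\delta$-close to $p$. Then there are $\varepsilon$-feasible bases $J\subset L$ and $J'\subset L'$ that are equal or differ by one pivot.

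**Proof:** Let $y$ and $y'$ be points of the two lines within distance $\delta$ of $p$, and let $d$ and $d'$ be their directions. Put

$$\eta=\frac{\varepsilon}{8R},\qquad\theta=\frac{\varepsilon\eta}{24R}.$$

Then $\theta\le\eta/2$ and $\delta\le\varepsilon\theta/5$.

First suppose that $\|d-d'\|>\theta$ and $\|d+d'\|>\theta$. Both lines lie in the plane of solutions with support in $L\cup L'$. They are not parallel, so they meet in a point $x=y+td=y'+t'd'$ with support in $L\cap L'$. The set $L\cap L'$ is a basis, because a nonzero null vector of $A$ supported in it would be a direction of both lines.

From $\|td-t'd'\|\le2\delta$ we get $\big||t|-|t'|\big|\le2\delta$. Hence $|t|\,\|d\mp d'\|\le4\delta$ for one of the two signs, so $|t|\le4\delta/\theta$. Thus $x\ge-(\delta+4\delta/\theta)e\ge-\varepsilon e$, and we take $J=J'=L\cap L'$.

In the remaining case we can choose the signs of $d$ and $d'$ so that $\|d-d'\|\le\theta$ and some entry of $d$ equals $-1$. We perform a ratio test on the steeply decreasing coordinates only:

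$$t=\min\{y_i/(-d_i) : d_i\le-\eta\}.$$

Let the minimum be attained at $k$, and put $x=y+td$. Then $x_k=0$ and $-\delta/\eta\le t\le2R$.

If $t<0$, then $x\ge-(\delta+\delta/\eta)e$. If $t\ge0$, then $x_i\ge0$ when $d_i\le-\eta$, and $x_i\ge-\delta-2R\eta$ otherwise. In both cases $x\ge-\frac12\varepsilon e$. So $J=L\setminus\{k\}$ is an $\varepsilon$-feasible basis.

Since $d'_k\le-\eta/2$, the index $k$ belongs to $L'$ and $J'=L'\setminus\{k\}$ is a basis. It differs from $J$ by one pivot. The point $y'+td'$ lies within distance $2\delta+2R\theta\le4R\theta$ of $x$, so its $k$-th entry is at most $4R\theta$ in absolute value. Moving along $d'$ until this entry vanishes gives the basic solution $x'$ of $J'$, and

$$\|x'-x\|\le4R\theta\,(1+2/\eta)\le12R\theta/\eta=\varepsilon/2 .$$

Hence $J'$ is $\varepsilon$-feasible as well. □

### 5.2 Thin pairs of vertices

We call a pair $p,p'\in\mathcal P$ *$\sigma$-thin* if $p=p'$, or if there is an index $i$ with the following two properties:

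(i) some $\Delta\in\mathcal D(p,p')$ has $\Delta_i\ne0$;

(ii) every $\Delta\in\mathcal D(p,p')$ with $\Delta_i=0$ satisfies $\|\Delta\|\le\sigma$.

The two points of a thin pair may be far apart.

**Lemma 9** Let $n\le2m$, $0<\varepsilon\le1$ and $\sigma=\varepsilon^3/(16000\,m^4)$. Let $J$ and $J'$ be feasible bases whose basic solutions $p$ and $p'$ form a $\sigma$-thin pair, with $\|p\|,\|p'\|\le2m$. Then $J$ and $J'$ are joined by at most $9m$ pivots through $\varepsilon$-feasible bases.

**Proof:** If $p=p'$, repeatedly exchange an index of $J\setminus J'$ for a suitable index of $J'\setminus J$. The support of $p$ stays in the basis, so these at most $m$ pivots leave the basic solution unchanged.

Otherwise let $i$ be as in the definition, and let $\bar A$ be $A$ without column $i$. By (i), $\bar A$ has rank $m$. Put $\omega=p+p'$, and let a bar on a vector denote deletion of entry $i$. Then $\bar p$ and $\bar p'$ solve the systems with matrix $\bar A$ and right-hand sides

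$$\beta=b-p_iA_i,\qquad\beta'=b-p'_iA_i .$$

By Lemma 2, applied to $\bar A$, there is a basis $K$ of $\bar A$ whose basic solutions for $\beta$ and $\beta'$ both have $\bar\omega$-norm at most $\sqrt2\,m$.

Extend $J\setminus\{i\}$ to a basis $I$ of $\bar A$. Its basic solution for $\beta$ is $\bar p$, and $\|\bar p\|_{\bar\omega}\le\sqrt m$. By Lemma 4, the bases $I$ and $K$ are joined by at most $2m$ pivots, through bases $H$ of $\bar A$ whose basic solutions for $\beta$ have $\bar\omega$-norm at most $(m+1)\sqrt2\,m\le3m^2$.

For such a basis $H$, complete its basic solution to a vector $y$ by setting $y_i=p_i$. Then $y$ is a point of the line $H\cup\{i\}$, and $|y|\le3m^2\omega$. By (4), $y-p\in4m^2\,\mathcal D(p,p')$. Entry $i$ of $y-p$ vanishes, so (ii) gives

$$\|y-p\|\le4m^2\sigma=\frac{\varepsilon^3}{1000\,(2m)^2}=:\delta .$$

We have thus found a sequence of adjacent lines, all $\delta$-close to $p$, from a line containing $J$ to the line $K\cup\{i\}$. In the same way we find a sequence of adjacent lines, all $\delta$-close to $p'$, from $K\cup\{i\}$ to a line containing $J'$.

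The combined sequence has at most $4m+1$ lines. Apply Lemma 8, with $R=2m$, to each consecutive pair. Passing from one line to the next takes at most one pivot. Within each line, at most one further pivot leads from the basis at which we arrive to the basis from which we leave. The total is at most $8m+1\le9m$. □

### 5.3 A chain of thin pairs

The chain is obtained by following a parametric objective and keeping only a few of the vertices that it visits. We have to choose the objective so that no nearly optimal set is wide in two directions, for any value of the parameter.

**Lemma 10** Let $n\le2m$ and $0<\sigma\le1$, and let $u$ and $v$ be vertices of $\mathcal P$ with $u,v\le e$. Then there is a sequence of $O(m^6\sigma^{-4})$ vertices from $u$ to $v$, all of norm at most $2m$, in which consecutive vertices form $\sigma$-thin pairs.

**Proof:** Put

$$\tau=\sigma/8,\qquad\gamma=\frac{\tau^4}{4000\,m^5}.$$

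Let $a(x)$ be the sum of the entries of $x$ outside a fixed basis for $u$. On $\mathcal P$ we have $a\ge0$, with equality only at $u$. For $g\in[1,2]^n$ and $\mu\ge0$ define

$$F(\mu)=\min_{x\in\mathcal P}\big(g^Tx+\mu a(x)\big),\qquad\mathcal C(\mu)=\{x\in\mathcal P : g^Tx+\mu a(x)\le F(\mu)+2\gamma\}.$$

The function $F$ is continuous and nondecreasing, and $0\le F(\mu)\le g^Tu\le2m$. So optimal solutions have norm at most $2m$, and points of $\mathcal C(\mu)$ have norm at most $3m$.

*Step 1: the choice of $g$.* Let $i\ne k$ and $\ell\in(\tau\mathbb Z)^2$. Call $g$ *bad for $(i,k,\ell)$* if, for some $\mu\ge0$, the projection of $\mathcal C(\mu)$ onto the coordinates $(i,k)$ contains the four points $\ell\pm\tau e_1$ and $\ell\pm\tau e_2$. This requires $\ell\in[\tau,3m]^2$, so at most $9m^2/\tau^2$ points $\ell$ are relevant.

Fix $(i,k,\ell)$ and all entries of $g$ except $t=(g_i,g_k)$. Put

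$$c_\mu(x)=\sum_{j\ne i,k}g_jx_j+\mu a(x),\qquad\psi(\mu)=\min\{c_\mu(x) : x\in\mathcal P,\ (x_i,x_k)=\ell\}.$$

The function $\psi$ is nondecreasing and does not depend on $t$. Call $(\mu,t)$ a *witness* if the projection of $\mathcal C(\mu)$ contains the four points for this $t$. For a witness, the projection also contains $\ell$. Hence $0\le\psi(\mu)\le3m$, and $F(\mu)\le\psi(\mu)+t^T\ell$. So for $r=1,2$ there are points $x^\pm\in\mathcal P$ that project onto $\ell\pm\tau e_r$ and satisfy

$$c_\mu(x^\pm)\le\psi(\mu)\mp\tau t_r+2\gamma. \tag{7}$$

Divide the witnesses into classes according to the value of $\lfloor\psi(\mu)/\gamma\rfloor$. There are at most $4m/\gamma$ classes. Let $(\mu,t)$ and $(\mu',t')$ lie in the same class, with $\mu\le\mu'$. Take $x^+$ from the first witness and $x^-$ from the second. Their midpoint projects onto $\ell$, and $c_\mu\le c_{\mu'}$ on $\mathcal P$. So (7) gives

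$$2\psi(\mu)\le c_\mu(x^+)+c_{\mu'}(x^-)\le\psi(\mu)+\psi(\mu')-\tau(t_r-t'_r)+4\gamma .$$

Thus $\tau(t_r-t'_r)\le5\gamma$. Taking $x^-$ from the first witness and $x^+$ from the second gives the same bound for $\tau(t'_r-t_r)$.

The vectors $t$ of one class therefore lie in a square of side $5\gamma/\tau$. All bad vectors $t$ lie in a set of area at most $100\,m\gamma/\tau^2$. There are at most $2m^2$ pairs $\{i,k\}$. Hence a uniformly distributed $g$ is bad for some triple with probability at most

$$2m^2\cdot\frac{9m^2}{\tau^2}\cdot\frac{100\,m\gamma}{\tau^2}<\frac12 .$$

The same estimate holds with $v$ in place of $u$. We fix $g$ that is not bad for any triple, for either vertex.

*Step 2: the chain.* Let $z$ be a vertex that minimizes $g^Tx$ over $\mathcal P$. Since $\mathcal P$ has finitely many vertices, $u$ attains $F(\mu)$ for large $\mu$. Choose $0=\mu_0\le\mu_1\le\dots\le\mu_M$, with $M\le3m/\gamma$, such that $F(\mu_{j+1})\le F(\mu_j)+\gamma$ and $u$ is optimal at $\mu_M$. Let $p_j$ be an optimal vertex at $\mu_j$, with $p_0=z$ and $p_M=u$.

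Consider $p=p_j$ and $p'=p_{j+1}$, and put $q=\frac12(p+p')$ and $\mathcal D=\mathcal D(p,p')$. We have

$$g^Tp'+\mu_ja(p')\le F(\mu_{j+1})\le F(\mu_j)+\gamma .$$

For $\Delta\in\mathcal D$, the points $q\pm\frac12\Delta$ belong to $\mathcal P$ by (3). Their objective values at $\mu_j$ are at least $F(\mu_j)$ and sum to at most $2F(\mu_j)+\gamma$. Hence

$$q+\tfrac12\mathcal D\subseteq\mathcal C(\mu_j). \tag{8}$$

We claim that the pair $p,p'$ is $\sigma$-thin. Assume that $p\ne p'$, so that $\mathcal D$ contains the nonzero vector $p-p'$. Let $\rho>0$ be the largest norm of a vector in $\mathcal D$. Choose $\Delta\in\mathcal D$ and $i$ with $\Delta_i=\rho$. Then (i) holds for this $i$.

Suppose that (ii) fails. Then $\rho>\sigma$, and there are $\Delta'\in\mathcal D$ and $k\ne i$ with $\Delta'_i=0$ and $\Delta'_k=\sigma$. The vector

$$\frac{\sigma}{2\rho}\,\Delta-\frac{\Delta_k}{2\rho}\,\Delta'$$

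belongs to $\mathcal D$, since both coefficients are at most $\frac12$ in absolute value. Its entries $(i,k)$ are $(\sigma/2,0)$. So the projection of $\mathcal D$ onto these coordinates contains the $1$-norm ball of radius $\sigma/2$ around the origin.

By (8), the projection of $\mathcal C(\mu_j)$ then contains the $1$-norm ball of radius $\sigma/4=2\tau$ around $(q_i,q_k)$. Some $\ell\in(\tau\mathbb Z)^2$ lies within $1$-norm distance $\tau$ of this centre. Then $g$ is bad for $(i,k,\ell)$, a contradiction. This proves the claim.

The same construction gives a chain from $z$ to $v$. Together the two chains have at most $6m/\gamma+1=O(m^6\sigma^{-4})$ vertices. □

### 5.4 The polynomial bound

We can now prove the main result.

**Theorem 11** Let $A$ be any real $m\times n$ matrix of rank $m$, and let $J_0$ and $J_1$ be feasible bases of $Ax=b$, $x\ge0$, with basic solutions $u$ and $v$. For $0<\varepsilon\le1$, the bases $J_0$ and $J_1$ are joined by at most $C\,m^{23}\varepsilon^{-12}$ pivots, through bases whose basic solutions satisfy

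$$x\ge-\varepsilon\,(u+v).$$

Here $C$ is an absolute constant.

**Proof:** Delete all columns outside $J_0\cup J_1$, so that $n\le2m$. Let $t>0$, and scale the variables so that $u+v+te$ becomes $e$. Then $u,v\le e$.

Apply Lemma 10 with $\sigma=\varepsilon^3/(16000\,m^4)$. It gives a chain of $O(m^{22}\varepsilon^{-12})$ vertices. Choose a feasible basis for each of them, beginning with $J_0$ and ending with $J_1$. By Lemma 9, consecutive bases are joined by at most $9m$ pivots through $\varepsilon$-feasible bases.

In the original scaling, this is a pivot sequence of length at most $C\,m^{23}\varepsilon^{-12}$ along which $x\ge-\varepsilon(u+v+te)$. There are finitely many sequences of this length, so one of them works along a sequence $t\downarrow0$. Taking the limit completes the proof. □

The theorem has a consequence for exact feasibility. The bound of Kitahara and Mizuno [13] requires the positive entries of feasible basic solutions to be bounded away from zero. In the next result these entries may be arbitrarily small.

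**Corollary 12** Let $0<\nu\le\Gamma$. Suppose that all entries of feasible basic solutions are at most $\Gamma$, and that every infeasible basic solution has an entry at most $-\nu$. Then the diameter of $\mathcal P$ is $O(m^{23}(\Gamma/\nu)^{12})$.

**Proof:** Apply Theorem 11 with $\varepsilon=\nu/(3\Gamma)$. Every basic solution in the sequence is at least $-\frac23\nu e$, and is therefore feasible. A pivot between feasible bases either keeps the vertex or moves along an edge. □

A counterexample to the polynomial Hirsch conjecture must therefore contain infeasible basic solutions whose violation, relative to the size of the vertices, is superpolynomially small. This holds for every scaling of the variables.

## 6 Summary and Conclusions

The optimal partition approach of [4] gives the correct ranges in degenerate problems, whereas a single optimal basis may give only a small part of them. We have shown that, up to a relative feasibility tolerance $\varepsilon$, a family of bases of size polynomial in $n$ and $1/\varepsilon$ always gives the whole of a bounded range, in LP and in convex QP. With a tolerance of the same form, any two feasible bases are joined by a number of pivots that is polynomial in $m$ and $1/\varepsilon$. Neither bound depends on the numerical values in the problem.

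The results have clear limits. They assert that suitable bases exist, and they say nothing about the basis that a given package returns. Theorem 11 does not provide a pivot rule, and its sequence need not be monotone in a given objective. We have not tried to optimize the exponents, and for $\varepsilon=m^{-\Omega(\log m)}$ with a sufficiently large constant in the exponent, the exact quasi-polynomial bound is the better one. Whether the dependence on $\varepsilon$ can be removed from Theorem 11 is the polynomial Hirsch conjecture. A bound polynomial in $m$ and $\log(1/\varepsilon)$ would already give, for rational data, a diameter bound polynomial in the input length.
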